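\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Fam}{\boldsymbol{\mathcal{M}}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The Exact Scope of the No-Free-Lunch Theorem\\ for MultiTask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multitask classification, $N$ source datasets of $n$ points each are combined to learn a target distribution. Hanneke and Kpotufe showed that, even if all tasks share an optimal classifier and many sources are as informative as the target, a learner who is not told which ones they are may gain nothing from the sources. Their theorem requires a Bernstein noise exponent $\beta<1$ and $n<2/\beta-1$. Later work allows every $n$, but with a lower bound that vanishes as $N$ grows.

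We determine, for every VC class and every $\beta$, whether the original conclusion holds and how many tasks it takes. Both answers are governed by the star number $\s$ of the class.
\begin{itemize}
\item The conclusion holds for all sample sizes if and only if $\beta<1$ or $\s=\infty$. In particular it holds for halfspaces under Massart noise.
\item The number of tasks needed to hide a fixed number of good sources is $e^{\Theta(n)}$ if $\beta=0$ or $\s=\infty$. It is $e^{e^{\Theta(n)}}$ if $0<\beta<1$ and $\s<\infty$, and it is infinite otherwise.
\item For $N\ge n$, the optimal adaptive rates in these three cases are, up to constant factors, $(\log N/n)^{1/(2-\beta)}$, $\;n^{-1/(2-\beta)}+(\log\log N)/n$, and $1/n$.
\end{itemize}
\end{abstract}

\section{Introduction}

A learner with access to many datasets seldom knows which of them are relevant to its target $\D$. One might hope that this matters little when the datasets do not conflict, that is, when one classifier $h^*$ in the hypothesis class $\Hc$ is optimal for all of them.

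The no-free-lunch theorem of Hanneke and Kpotufe \cite[Theorem 5]{HK22} shows otherwise. Suppose there are $N$ sources with $n$ points each, and $n_\D$ target points. Suppose $K$ of the sources are \emph{good}, in the sense that their excess risk controls the target's excess risk linearly. A learner who knows the good sources has vanishing error as $K\to\infty$. Yet for every $K$, once $N$ is large enough, a learner without this knowledge has worst-case error at least
\begin{equation}\label{eq:nfl}
c\cdot\big(1\wedge n_\D^{-1/(2-\beta)}\big),
\end{equation}
which is the usual lower bound for a learner with no sources at all. Here $\beta\in[0,1]$ is the exponent of a Bernstein class condition, and larger $\beta$ means less noise.

That theorem assumes $\beta<1$ and $n<2/\beta-1$. For $\beta\ge 2/3$, for instance, it covers only one point per task. We find the exact range in which \eqref{eq:nfl} holds, and the number of tasks at which it sets in. The answer involves a feature of $\Hc$ that plays no part in the earlier lower bounds, namely its \emph{star number} $\s$. This number is finite for finite classes and thresholds, and infinite for intervals and for halfspaces in dimension at least two.

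\begin{itemize}
\item \emph{There is exactly one exceptional case.} The bound \eqref{eq:nfl} holds for all $n$ and $K$ when $\beta<1$, and also at $\beta=1$ when $\s=\infty$. When $\beta=1$ and $\s<\infty$, adaptation costs only a constant factor, however large $N$ is (Theorem~\ref{thm:scope}).

\item \emph{There are two ways to hide good sources.} The first uses the geometry of $\Hc$. It needs $\s=\infty$ and $e^{\Theta(nK)}$ tasks. The second uses a cascade of ever noisier tasks. It works for every class, but for $0<\beta<1$ it needs $K^{e^{\Theta(n)}}$ tasks. We give learners showing that, for $\beta>0$, no other way is substantially cheaper (Theorem~\ref{thm:critical}).

\item \emph{The price of not knowing the good sources can be $\log\log N$.} For fixed $K$ we obtain the adaptive rate up to constant factors. If $\s<\infty$ and $\beta>0$, the $\log N$ of a union bound over sources is avoidable (Theorem~\ref{thm:rates}).
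\end{itemize}

\subsection*{Background and Related Work}

We work in the model of \cite{HK22}, whose results we number as in the arXiv version of June 2020. Besides \eqref{eq:nfl}, that paper shows that a ranking of the sources suffices for near-optimal rates. It also shows that pooling all the data is near-optimal at $\beta=1$, up to the logarithm of the total sample size. We show that the resulting dependence on $N$ is necessary for every proper learner if $\s=\infty$, and disappears if $\s<\infty$.

The closest later work is by Hanneke and Xu \cite{HX26}. For $0<\beta<1$, any $n$, and $N$ of order at least $n^{n\beta/(1-\beta)}$, they prove an adaptive lower bound of order $(n\sqrt N)^{-1/(2-\beta)}$ on problems with a faster oracle rate. This separates adaptive from oracle rates. It does not give \eqref{eq:nfl}, since it tends to zero with $N$. They ask for the optimal adaptive rates, and for the conditions on $N$ that permit adaptation. For $\beta=0$ and one good source, they obtain the rate $\sqrt{\log N/n}$ by intersecting confidence sets, and they give a corresponding hard instance. Our statements for $\beta=0$ are therefore essentially known from \cite{HK22,HX26}, and are included to complete the classification.

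Two other recent works treat related questions in different models. Chakraborty and Maity \cite{CM26} study the cost of adaptation in parameter estimation from biased sources. Hanashiro, Shetty and Jaillet \cite{HSJ26} study bounded noise with a shared Bayes classifier, when the learner chooses where to sample and must do well on every distribution.

The star number is due to Hanneke and Yang \cite{HY15}, who related it to the mass of disagreement regions. Its use for removing logarithms in single-task learning goes back to the localization of Gin\'e and Koltchinskii \cite{GK06}; see also \cite{ZH18}. Our Lemma~\ref{lem:offset} is a version of that argument. We take the two-point distributions and the random assignment of tasks from \cite{HK22}, and, like \cite{HX26}, we bound a divergence between the resulting mixtures. The idea of repeatedly pooling the active tasks and retiring half of them comes from collaborative learning \cite{BHPQ17}.

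\paragraph{Paper Outline}
Sections \ref{sec:concepts} and \ref{sec:setting} fix the model, and Section \ref{sec:overview} states the results. Section \ref{sec:lower} constructs the hard problems, and Section \ref{sec:upper} constructs the learners. Section \ref{sec:main} derives the main theorems from these. Two concentration lemmas are proved in the appendix.

\section{Basic Classification Concepts}\label{sec:concepts}

Classifiers map a space $\mathcal X$ to $\{\pm1\}$.

\begin{assumption}
The class $\Hc$ has finite VC dimension $d$ and at least three elements. As usual, the suprema and unions over $\Hc$ that appear below are assumed measurable.
\end{assumption}

For a distribution $P$ on $\mathcal X\times\{\pm1\}$, the {\bf excess risk} of $h$ is
\[
\E_P(h)\doteq P(h(X)\ne Y)-\inf_{h'\in\Hc}P(h'(X)\neq Y).
\]
We abbreviate $P(h(X)\neq h'(X))$ to $P(h\ne h')$. If $h^*$ minimizes the risk over $\Hc$, then $\E_P(h)\le P(h\neq h^*)$.

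\begin{definition}
Let $\beta\in[0,1]$ and $C_\beta\ge2$. A distribution $P$ with risk minimizer $h^*\in\Hc$ satisfies the {\bf Bernstein class condition} if $P(h\ne h^*)\le C_\beta\,\E_P(h)^\beta$ for all $h\in\Hc$. For $\beta=0$ this is no restriction.
\end{definition}

\begin{definition}[\cite{HY15}]
A {\bf star} of size $s$ consists of points $z_1,\dots,z_s$ and classifiers $h_0,h_1,\dots,h_s\in\Hc$ such that, for $i,j\ge1$, we have $h_i(z_j)\ne h_0(z_j)$ exactly when $i=j$. The {\bf star number} $\s$ is the supremum of the sizes of stars.
\end{definition}

A shattered set gives a star, so $d\le\s$. For $V\subset\Hc$, let $\DIS(V)$ be the set of points at which two members of $V$ disagree.

\section{Multitask Setting}\label{sec:setting}

\subsection{Multisource Family}

Fix $C_\rho\ge2$. A source $P$ has {\bf transfer exponent} $\rho\in(0,\infty]$ with respect to $\D$ if $\E_\D(h)\le C_\rho\,\E_P(h)^{1/\rho}$ for all $h\in\Hc$. We call $P$ {\bf good} if it has exponent $1$. The following is the family over which \eqref{eq:nfl} is proved in \cite[Theorem 8]{HK22}, without the restrictions on $n$ and $\beta$.

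\begin{definition}
For $N\ge K\ge1$, $n\ge1$ and $n_\D\ge0$, let $\Fam$ consist of all products $\Pi=\prod_{t\in[N]}P_t^n\times\D^{n_\D}$ such that:
\begin{enumerate}
\item[(A1)] one classifier $h^*\in\Hc$ minimizes the risk under $\D$ and under every $P_t$;
\item[(A2)] at least $K$ of the sources $P_t$ are good;
\item[(A3)] $\D$ and every $P_t$ satisfy the Bernstein class condition with parameters $(C_\beta,\beta)$.
\end{enumerate}
\end{definition}

As in \cite{HK22}, a learner is \emph{proper}: it maps a multisample $Z\sim\Pi$ to an element $\hat h$ of $\Hc$. It may be randomized. It may know all the parameters above, but not which sources are good.

\begin{definition}
The {\bf adaptive risk} is
\[
\Risk=\Risk(N,K,n,n_\D)\doteq\inf\Big\{\epsilon:\ \text{some learner has }\sup_{\Pi\in\Fam}\PP_\Pi\big(\E_\D(\hat h)>\epsilon\big)\le\tfrac14\Big\}.
\]
\end{definition}

Every learner has worst-case expected excess risk at least $\Risk/4$. For comparison, a learner given the ranking of the exponents attains the order $(\log(nK)/(nK))^{1/(2-\beta)}$ for every $N$ \cite[Theorem 4]{HK22}.

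\subsection{Additional Notation}

We put $\log x\doteq\max\{\ln x,1\}$, $1/0\doteq\infty$, and
\[
\theta\doteq\beta/(2-\beta).
\]
Positive constants $c,C$ may change from line to line. They may depend on $d,\beta,C_\beta,C_\rho$, on $\s$ when it is finite, and on any quantity declared fixed. The same goes for the threshold $n_0$. The symbol $\asymp$ denotes equality up to such constants; \emph{it hides no logarithms}.

\section{Results Overview}\label{sec:overview}

\subsection{When Adaptivity is Impossible}

\begin{theorem}[Scope of the no-free-lunch theorem]\label{thm:scope}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\beta<1$ or $\s=\infty$. For all $n,K\ge1$, all sufficiently large $N$, and all $n_\D\ge0$,
\[
\Risk\ \ge\ \frac1{40}\big(1\wedge n_\D^{-1/(2-\beta)}\big).
\]
\item[(ii)] Suppose $\beta=1$ and $\s<\infty$. Then $\Risk\asymp1/(nK+n_\D)$, uniformly in $N\ge K$, and pooling attains this rate.
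\end{enumerate}
\end{theorem}

Taking $K$ large makes the risk of the rank-based learner as small as we like. Part (i) therefore contains \cite[Theorem 5]{HK22}, removes its restriction on $n$, and extends it to $\beta=1$ for every class for which such an extension is true.

\subsection{How Many Tasks it Takes}

For a given accuracy $\epsilon$ and a given $n_\D$, let
\[
N^*(n,K)\doteq\inf\{N\ge K:\ \Risk(N,K,n,n_\D)>\epsilon\}.
\]
This is the least number of sources among which $K$ good ones can be hidden.

\begin{theorem}[Critical number of tasks]\label{thm:critical}
Fix $n_\D\ge0$, and fix $\epsilon>0$ sufficiently small in terms of $\beta$ and $n_\D$. For all $n\ge n_0$ and all $K\ge2$, the quantity $\ln N^*(n,K)$ is as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 & \s<\infty & \s=\infty\\ \hline
\beta=0 & \Theta(n+\ln K) & \Theta(n+\ln K)\\
0<\beta<1 & e^{\Theta(n)}\ln K & \min\{\Theta(nK),\ e^{\Theta(n)}\ln K\}\\
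\beta=1 & \infty & \Theta(nK)
\end{array}
\]
Each entry is a lower bound when $\Theta(x)$ is read as $cx$, and an upper bound when it is read as $Cx$. The constants and $n_0$ do not depend on $n$ or $K$.
\end{theorem}

The term $nK$ comes from a large star. We assign a group of $K$ sources to each pair of points of the star, and only one group is good. Among $e^{CnK}$ groups, many look like the good one by chance.

The term $e^{\Theta(n)}\ln K$ arises already with two competing classifiers. Describe a task by the number of its points on which they disagree. Tasks with $j$ such points can be masked by a larger population of noisier tasks. The Bernstein condition forces this population to be biased toward $h^*$, so it reveals $h^*$ through its tasks with fewer than $j$ such points. These must be masked in turn, and each of the $n$ layers raises the number of tasks to a constant power. Our learner reverses this process. Among classifiers that pass a family of pairwise tests, the number of tasks with at least $j$ disagreements with $h^*$ essentially drops to its power $1-\theta$ each time $j$ increases by one.

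\subsection{Adaptive Rates}

\begin{theorem}[Rates for a fixed number of good sources]\label{thm:rates}
Fix $K\ge1$ and let $n_\D=0$. For all $n\geq 1$ and $N\ge n\vee K$,
\[
\Risk\ \asymp\ 1\wedge
\begin{cases}
\big(\frac{\log N}{n}\big)^{1/(2-\beta)} & \text{if $\beta=0$ or $\s=\infty$},\\[4pt]
n^{-1/(2-\beta)}+\frac{\log\log N}{n} & \text{if $0<\beta<1$ and $\s<\infty$},\\[4pt]
\frac1n & \text{if $\beta=1$ and $\s<\infty$}.
\end{cases}
\]
The condition $N\ge n$ is needed only in the first case.
\end{theorem}

In the middle case, the rate of a learner who knows the good sources is thus attainable, up to a constant, as long as $N\le\exp\exp\big(n^{(1-\beta)/(2-\beta)}\big)$.

Our lower bound for a general class with $\s=\infty$ uses properness. For halfspaces it does not, and unlimited unlabeled data is of no help either.

\begin{theorem}[Halfspaces]\label{thm:half}
Let $\Hc$ be the class of affine halfspaces in any dimension at least two. Let $\beta\in[0,1]$ and $N\ge10^4K$. Then
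\[
\Risk\ \ge\ \frac1{10}\Big(1\wedge\frac1{n_\D}\wedge\frac{\ln\lfloor N/K\rfloor}{nK}\Big)^{1/(2-\beta)}.
\]
This remains true if the learner may output any classifier, knows all the marginals of $X$, and is promised that all tasks have the same conditional law of $Y$ given $X$.
\end{theorem}

\begin{remark}[Limits of the results]
Theorem \ref{thm:critical} is uniform in $K$ at a fixed accuracy, and Theorem \ref{thm:rates} covers all accuracies at a fixed $K$. We do not determine the joint dependence in general, nor the best dependence on $d$ and $\s$. Our learners for $0<\beta<1$ use $\beta$ and $C_\beta$, and we make no claim about their running time.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

All our distributions have the form described in the next lemma. We call $x_0$ the \emph{anchor}, and we call the point mass at $(x_0,h^*(x_0))$ a \emph{blank} source.

\begin{lemma}\label{lem:admissible}
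Let $h^*\in\Hc$ and $q,b\in[0,1]$. Suppose $P$ puts mass $1-q$ on $(x_0,h^*(x_0))$, and mass $q$ on points $x\neq x_0$ at which $\EE[Y\mid X=x]=b\,h^*(x)$. Then $h^*$ is a Bayes classifier. If $\beta=0$ or $q^{1-\beta}\le(2b)^\beta$, then $P$ satisfies the Bernstein class condition with parameters $(2,\beta)$.
\end{lemma}

\begin{proof}
Only the last claim for $\beta>0$ needs an argument. Let $u$ and $w\le q$ be the masses of $\{h\ne h^*\}$ on and off the anchor. Since $b\ge\frac12w^{(1-\beta)/\beta}$, convexity gives
\[
\E_P(h)=u+bw\ge\tfrac12\big(u^{1/\beta}+w^{1/\beta}\big)\ge\big((u+w)/2\big)^{1/\beta}.\qedhere
\]
\end{proof}

Let $H^2(P,Q)\doteq\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. This quantity is subadditive over products, and the total variation distance is at most $H$. Every test between $P$ and $Q$ has average error at least $(1-\mathrm{TV}(P,Q))/2$. For two random signs with means $b$ and $-b$, we have $H^2=2(1-\sqrt{1-b^2})\le2b^2$.

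For $a,a'\ge0$, let $\Delta(a,a')\doteq(a-a')^2/(a+a')$, with $\Delta(0,0)=0$. It lies between $(\sqrt a-\sqrt{a'})^2$ and twice that number. It is homogeneous of degree one, and Cauchy--Schwarz gives $\Delta(\sum_ja_j,\sum_ja_j')\le\sum_j\Delta(a_j,a_j')$.

\subsection{Hiding Good Sources in Noise}

\paragraph{Construction.}
Among three distinct classifiers, some two are not complementary. Hence there are points $x_0,x_1$ and classifiers $h_+,h_-\in\Hc$ that agree at $x_0$ and have $h_\sigma(x_1)=\sigma$. Let $Q^\sigma_{q,b}$ be the distribution of Lemma \ref{lem:admissible} with $h^*=h_\sigma$ and with mass $q$ at $x_1$. For $\epsilon\in(0,1]$, the target is
\[
\D_\sigma\doteq Q^\sigma_{\epsilon^\beta,\,\epsilon^{1-\beta}}.
\]
A mistake at $x_1$ costs $\epsilon$, and $H^2(\D_+,\D_-)\le2\epsilon^{2-\beta}$.

First let $K$ sources equal $\D_\sigma$ and let the others be blank. If $(nK+n_\D)\epsilon^{2-\beta}=1/20$, the two multisamples have $H^2\le 1/10$. This gives the standard bound
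\begin{equation}\label{eq:base}
\Risk\ge\big(20(nK+n_\D)\big)^{-1/(2-\beta)}\qquad\text{for all }\beta\in[0,1].
\end{equation}

To do better, we draw the sources at random. The \emph{word} of a dataset is the sequence $y$ of labels of its points at $x_1$. Under any mixture of laws $(Q^\sigma_{q,b})^n$, the positions of these points are uniformly distributed given $y$. The word is therefore a sufficient statistic, and we regard such mixtures as measures on words.

\begin{lemma}\label{lem:mixture}
For $\sigma=\pm$, let $\nu_\sigma$ be a nonnegative combination, of total mass $N$, of laws $(Q^\sigma_{q,b})^n$ whose parameters meet the condition of Lemma \ref{lem:admissible}. Suppose that a component of weight $20K$ is good for $\D_\sigma$. If
\[
n_\D\,\epsilon^{2-\beta}\le\frac1{20}\qquad\text{and}\qquad\sum_y\Delta\big(\nu_+(y),\nu_-(y)\big)\le\frac1{20},
\]
then $\Risk\ge\epsilon$.
\end{lemma}

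\begin{proof}
Choose the $N$ sources independently, with probabilities proportional to the weights. The multisample then has law $(\nu_\sigma/N)^N\times\D_\sigma^{n_\D}$. These two laws have $H^2\le\frac1{20}+\frac1{10}$. With $\sigma$ uniform, every learner therefore errs at $x_1$ with probability at least $0.3$.

By a Chernoff bound, fewer than $K$ sources are good with probability at most $e^{-9}$. So for some $\sigma$ and some choice of sources satisfying (A2), the learner errs at $x_1$ with probability more than $1/4$. Conditions (A1) and (A3) hold by Lemma \ref{lem:admissible}.
\end{proof}

\begin{proposition}[Cascade]\label{prop:cascade}
Let $\beta<1$, $\epsilon\in(0,1]$ and $n_\D\epsilon^{2-\beta}\le1/20$. Let $k\in[n]$ satisfy $K\cdot\PP(\Bin(n,\epsilon)>k)\le10^{-3}$, which is always true for $k=n$. Put
\[
A\doteq10^4K(4k)^k,\qquad B\doteq14/(1-\beta).
\]
If $N\ge A^{B^k}$, then $\Risk\ge\epsilon$.
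\end{proposition}

\begin{proof}
For $0\le j\le k$, let $A_j\doteq A^{B^{k-j}}$. For $1\le j\le k$, let
\[
b_j\doteq A_j^{-3},\qquad\lambda_j\doteq b_j^{1/(1-\beta)},\qquad w_j\doteq A_j^4\lambda_j^{-j}.
\]
The measure $\nu_\sigma$ has three kinds of components.
\begin{itemize}
\item The good component is $g_\sigma\doteq20K\,(Q^\sigma_{\epsilon,1})^n$. Under $Q^\sigma_{\epsilon,1}$, mistakes at $x_0$ and $x_1$ cost $1-\epsilon$ and $\epsilon$. Under $\D_\sigma$ they cost $1-\epsilon^\beta\le1-\epsilon$ and $\epsilon$. So this source is indeed good.
\item Layer $j\in[k]$ is $\nu_{j,\sigma}\doteq w_j\,(Q^\sigma_{\lambda_j/n,\,b_j})^n$. Lemma \ref{lem:admissible} applies because $(\lambda_j/n)^{1-\beta}\le b_j\le b_j^\beta$.
\item Blank sources make up the remaining mass.
\end{itemize}

For $j>i$ we have $4+3(j-i)/(1-\beta)\le B(j-i)/2\le B^{j-i}/2$, and hence $w_j\lambda_j^i\le A_i^{1/2}$. Since $A\ge40K\vee4k^2$, it follows that
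\begin{equation}\label{eq:mass}
20K+\sum_{j>i}w_j\lambda_j^i\le A_i\qquad(0\le i\le k).
\end{equation}
The case $i=0$ shows that the remaining mass is nonnegative. We now bound $\sum_y\Delta(\nu_+(y),\nu_-(y))$ according to the length of $y$. The empty word contributes nothing.

\emph{Words of length $i\in[k]$.} Let $a_\sigma\doteq g_\sigma+\sum_{j>i}\nu_{j,\sigma}$. Since $\PP(\Bin(n,\lambda/n)=i)\le\lambda^i$, inequality \eqref{eq:mass} shows that $a_\sigma$ gives total mass at most $A_i$ to these words. Layer $i$ gives much more to each one of them:
\[
\nu_{i,\sigma}(y)\ge w_i\binom ni\Big(\frac{\lambda_i}n\Big)^i\Big(1-\frac{\lambda_i}{n}\Big)^n4^{-i}\ge\frac{A_i^4}{2(4i)^i}\ge A_i^3 .
\]
Here we used $b_i,\lambda_i\le1/2$ and $\binom ni\ge(n/i)^i$. Split $\nu_\sigma(y)$ into $a_\sigma(y)$ and the layers $j\le i$. By $(u+v)^2\le2u^2+2v^2$ and the subadditivity of $\Delta$,
\[
\Delta\big(\nu_+(y),\nu_-(y)\big)\le\frac{(a_+(y)-a_-(y))^2}{A_i^3}+2\sum_{j\le i}\Delta\big(\nu_{j,+}(y),\nu_{j,-}(y)\big).
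\]
Over all words of length $i$, the first term sums to at most $(2A_i)^2/A_i^3=4/A_i$.

\emph{Words of length greater than $k$.} Subadditivity gives
\[
\Delta\big(\nu_+(y),\nu_-(y)\big)\le g_+(y)+g_-(y)+\sum_{j\le k}\Delta\big(\nu_{j,+}(y),\nu_{j,-}(y)\big).
\]
The terms $g_\pm$ sum to $40K\cdot\PP(\Bin(n,\epsilon)>k)\le0.04$.

\emph{Contribution of the layers.} In both bounds, the term of layer $j$ appears only for words of length at least $j$. Let $S\sim\Bin(n,\lambda_j/n)$. Given $S=i$, the two laws of the word have $H^2\le2ib_j^2$. Moreover,
\[
\EE\big[S\,\mathbf 1\{S\ge j\}\big]\le\EE\big[S(S-1)\cdots(S-j+1)\big]\le\lambda_j^j.
\]
Therefore
\[
\sum_{|y|\ge j}\Delta\big(\nu_{j,+}(y),\nu_{j,-}(y)\big)\le4w_jb_j^2\lambda_j^j=4A_j^{-2}.
\]

The whole sum is thus at most $0.04+\sum_{i\in[k]}(4/A_i+8/A_i^2)\le0.04+12k/A\le1/20$. Lemma \ref{lem:mixture} completes the proof.
\end{proof}

When $\beta=0$, a source may be pure noise, and one layer suffices, as in \cite{HX26}.

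\begin{proposition}\label{prop:agnostic}
Let $\beta=0$, $\epsilon\in(0,1]$ and $n_\D\epsilon^2\le1/20$. If $N\ge2\cdot10^4K^2e^{n\epsilon^2}$, then $\Risk\ge\epsilon$.
\end{proposition}

\begin{proof}
Take $\nu_\sigma=20K\,\D_\sigma^n+(N-20K)(Q^\sigma_{1,0})^n$. The law $(Q^\sigma_{1,0})^n$ is uniform on words of length $n$, and $2^n\sum_y\D_\sigma^n(y)^2=(1+\epsilon^2)^n$. Hence
\[
\sum_y\Delta\big(\nu_+(y),\nu_-(y)\big)\le\frac{(20K)^2\cdot2e^{n\epsilon^2}}{2(N-20K)}\le\frac1{20},
\]
and Lemma \ref{lem:mixture} applies.
\end{proof}

\subsection{Hiding Good Sources in a Star}

\paragraph{Construction.}
Suppose $\s=\infty$, and let $M\doteq\lfloor N/K\rfloor$. Take a star of size $2M+1$ with center $h_0$. Use one of its points as the anchor $x_0$. Name the others $z_{j,\sigma}$, for $j\in[M]$ and $\sigma=\pm$, and let $h_{j,\sigma}$ be the corresponding classifiers. For $r\in(0,1]$, put
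\[
q\doteq r^\beta,\qquad b\doteq\tfrac12r^{1-\beta},\qquad\kappa\doteq nKr^{2-\beta}.
\]
Form $M$ groups of $K$ sources, and leave any remaining sources blank. Each source in group $j$ has mass $1-q$ at $x_0$ and mass $q/2$ at each of $z_{j,+}$ and $z_{j,-}$. The unknown parameter is a uniformly random pair $(J,\sigma)$. All labels are generated as in Lemma \ref{lem:admissible}, with $h^*=h_{J,\sigma}$. The condition of that lemma holds with equality.

Let $\PP_0$ be the law of the source data when $h_0$ takes the place of $h^*$. The law under $(j,\sigma)$ has a density $L_{j,\sigma}$ with respect to $\PP_0$ that depends on group $j$ only. Since $b\le1/2$,
\[
\EE_0L_{j,\sigma}=1,\qquad\EE_0L_{j,\sigma}^2=\Big(1+\frac q2\cdot\frac{4b^2}{1-b^2}\Big)^{nK}\le e^\kappa .
\]
Let $\xi_j\doteq L_{j,+}-L_{j,-}$. Under $\PP_0$ these variables are independent, and $\EE_0\xi_j^2\le2e^\kappa$. They are also symmetric: exchanging $z_{j,+}$ and $z_{j,-}$ while preserving $Yh_0(X)$ leaves $\PP_0$ unchanged and reverses the sign of $\xi_j$.

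\begin{proposition}[Star]\label{prop:star}
Let $\s=\infty$ and $\beta\in[0,1]$. There is a number $M_0$, depending only on $d$, such that if $M\ge M_0$, $\kappa\le\frac12\ln M$ and $n_\D r^\beta\le1/10$, then $\Risk\ge r/4$.
\end{proposition}

\begin{proof}
Let the target be the distribution of the sources in group $J$, so that these sources are good. With probability at least $1-n_\D q\ge 0.9$, every target point is the anchor. At a cost of $0.1$ in probability, we may therefore replace the target sample by this constant sample.

Put $\phi_j(h)\doteq-h(z_{j,+})h_0(z_{j,+})$. A mistake at $z_{J,+}$ costs $qb/2=r/4$, and $\hat h$ avoids it exactly when $\phi_J(\hat h)=\sigma$. The probability of this event is
\[
\frac1{2M}\sum_{j,\sigma}\EE_0\Big[L_{j,\sigma}\frac{1+\sigma\phi_j(\hat h)}2\Big]\le\frac12+\frac1{4M}\,\EE_0\sup_{h\in\Hc}\sum_j\xi_j\phi_j(h).
\]
By Sauer's lemma there are at most $(M+1)^d$ vectors $(\phi_j(h))_j$. Condition on the values $|\xi_j|$ and apply the maximal inequality for Rademacher sums. This bounds the expected supremum by
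\[
\sqrt{2d\ln(M+1)}\;\EE_0\|\xi\|_2\le2\sqrt{dMe^\kappa\ln(M+1)}.
\]
Since $e^\kappa\le\sqrt M$, the probability above is at most $0.6$ for $M\ge M_0$. The original learner therefore has excess risk at least $r/4$ with probability at least $0.3$.
\end{proof}

At $\beta=1$, the labels in this construction are flipped with probability at most $1/4$, and the good sources are exact copies of the target.

\begin{proof}[Proof of Theorem \ref{thm:half}]
It suffices to place all points in a plane. Let $x_0$ be the center of the unit circle, and let $x_1$ be a point outside the circle. Draw $M$ secant lines through $x_1$. The $j$th line meets the circle first at $z_{j,+}$ and then at $z_{j,-}$. Let $h_{j,\sigma}$ be positive exactly on $\{x:\langle x,z_{j,\sigma}\rangle\ge1\}$, and let $h_0$ be negative on the disc. These classifiers agree at $x_0$ and form a star on the points $z_{j,\sigma}$, so we may use the sources constructed above.

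The positive and negative regions of a halfspace are convex, and $z_{j,+}$ lies between $x_1$ and $z_{j,-}$. Hence every halfspace that agrees with $h_{j,\sigma}$ at both $z_{j,+}$ and $z_{j,-}$ gives $x_1$ the label $\sigma$.

Take the target $Q^\sigma_{q,b}$ on $\{x_0,x_1\}$. A mistake at $x_1$ costs $r/2$ under the target. For a halfspace, it forces a mistake that costs $r/4$ under group $J$. A mistake at $x_0$ costs the same under both. So the sources of group $J$ are good. No marginal depends on $(J,\sigma)$, and all tasks have the same conditional law of $Y$.

Now average over $J$. The laws of the source data for $\sigma=+$ and $\sigma=-$ are at total variation distance
\[
\tfrac12\,\EE_0\Big|\frac1M\sum_j\xi_j\Big|\le\sqrt{e^\kappa/(2M)}.
\]
The laws of the target sample are at distance at most $\sqrt{2n_\D qb^2}=\sqrt{n_\D r^{2-\beta}/2}$. Choose $r$ so that $r/2$ is the claimed bound. Then $\kappa\le\frac15\ln M$ and $n_\D r^{2-\beta}\le1/5$. Since $M\ge10^4$, the two distances sum to less than $0.4$. Any rule therefore mislabels $x_1$ with probability more than $0.3$.
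\end{proof}

\section{Upper Bound Analysis}\label{sec:upper}

Throughout this section the tasks satisfy (A1) and (A3), and we write $\E_t$ for $\E_{P_t}$. A learner that is told to pick from an empty set returns an arbitrary element of $\Hc$. We use four tools.

\begin{lemma}[{\cite[Lemmas 1 and 2]{HK22}}]\label{lem:conf}
Let $S$ be a pooled sample of $T$ independent points from the tasks, and let $\bar P$ be the average of their laws. For $\delta\in(0,1)$, one can compute from $S$ a set $\Hc(S,\delta)\subset\Hc$ such that, with probability at least $1-\delta$, it contains $h^*$ and all its members satisfy
\[
\E_{\bar P}(h)\le C\Big(\frac{d\log T+\log(1/\delta)}T\Big)^{1/(2-\beta)}.
\]
\end{lemma}

\begin{lemma}[cf.\ \cite{HY15}]\label{lem:cover}
Let $\s<\infty$ and $h^*\in V\subset\Hc$. Every finite subset of $\DIS(V)$ is covered by at most $\s$ sets $\{h\ne h^*\}$ with $h\in V$. For every probability measure $\mu$ on $\mathcal X$, we have $\mu(\DIS(V))\le\s\sup_{h\in V}\mu(h\ne h^*)$.
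\end{lemma}

\begin{proof}
In a minimal cover, each set contains a point that lies in no other. These points form a star with center $h^*$, which proves the first claim. The second claim follows for empirical measures, and then for $\mu$ by the uniform law of large numbers for VC classes.
\end{proof}

The next two lemmas follow from standard arguments, given in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:sqrt}
Let $Z_1,\dots,Z_N$ be independent. Let $\mathcal F$ be a family of sets with at most $G$ traces on any $2N$ points, and put $T_F\doteq\#\{t:Z_t\in F\}$. For $u>0$, with probability at least $1-3Ge^{-u^2/2}$, every $F\in\mathcal F$ satisfies $|\sqrt{T_F}-\sqrt{\EE T_F}|\le u+2$.
\end{lemma}

\begin{lemma}\label{lem:offset}
Let $\s<\infty$, and let $(X_i,Y_i)$ be finitely many independent labeled points. Let $\hat e(h)$ be the number of mistakes of $h$ on these points, minus that of $h^*$. Put $e(h)\doteq\EE\hat e(h)$ and $v(h)\doteq\sum_i\PP(h(X_i)\ne h^*(X_i))$. For $x\ge1$ and $\lambda\in(0,1]$, with probability at least $1-e^{-x}$,
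\[
|\hat e(h)-e(h)|\le\lambda v(h)+C_0\s^2x/\lambda\qquad\text{for all }h\in\Hc,
\]
where $C_0$ is a universal constant.
\end{lemma}

\subsection{Sieving by the Number of Disagreements}

Suppose each of $N$ tasks provides $m+1$ points. For $h,h'\in\Hc$, let $D_t(h,h')$ be the number of points, among the first $m$ of task $t$, at which $h$ and $h'$ disagree. Let $(X_t',Y_t')$ be the last point of task $t$. For $k\ge1$, define
\[
I_k(h,h')\doteq\{t:D_t(h,h')\ge k\},\qquad W_k(h,h')\doteq\#\big\{t\in I_k(h,h'):\ h(X_t')\ne Y_t'=h'(X_t')\big\}.
\]
Both $|I_k(h,h')|$ and $W_k(h,h')$ count the tasks whose data fall in some set. As $h,h'\in\Hc$ and $k\in[m]$ vary, Sauer's lemma shows that these sets have at most $G=2m(2N(m+1)+1)^{2d}$ traces on any $2N$ datasets. Put $\Lambda\doteq(2+\sqrt{2\ln(300G)})^2$, so that $\Lambda\le C\log(mN)$.

\begin{quote}
\emph{Sieve.} Return the set
\[
V\doteq\Big\{h\in\Hc:\ \sqrt{W_k(h,h')}-\sqrt{W_k(h',h)}\le2\sqrt\Lambda\ \text{ for all }h'\in\Hc,\ k\in[m]\Big\}.
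\]
\end{quote}

The following proposition holds for every VC class, whatever its star number.

\begin{proposition}[Sieve]\label{prop:sieve}
Let $0<\beta<1$. With probability at least $0.99$, we have $h^*\in V$, and for all $h\in V$ and all integers $\ell\ge1$,
\[
|I_{2\ell}(h,h^*)|\le C\log(mN)\,(m/\ell)^{1/\theta}\,N^{(1-\theta)^\ell}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:sqrt}, with probability at least $0.99$, the square root of each of the counts above is within $\sqrt\Lambda$ of the square root of its mean. We work on this event.

Fix $h$. Put $p_t\doteq P_t(h\ne h^*)$ and $\pi_{t,k}\doteq\PP(\Bin(m,p_t)\ge k)$. Let $\mu_k\doteq\sum_t\pi_{t,k}$, which is the mean of $|I_k(h,h^*)|$. Let $a_k$ and $a_k'$ be the means of $W_k(h,h^*)$ and $W_k(h^*,h)$. The last point of a task is independent of its first $m$ points, so
\[
s_k\doteq a_k-a_k'=\sum_t\pi_{t,k}\,\E_t(h)\ge0,\qquad v_k\doteq a_k+a_k'=\sum_t\pi_{t,k}\,p_t .
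\]
Since $a_k'\le a_k$ for every $h$ and $k$, we get $h^*\in V$.

Now let $h\in V$. Then $\sqrt{a_k}-\sqrt{a_k'}\le4\sqrt\Lambda$, and hence $s_k\le\sqrt{32\Lambda v_k}$. By (A3) and H\"older's inequality, $v_k\le C_\beta\,\mu_k^{1-\beta}s_k^\beta$. Combining the two and solving for $v_k$ gives
\begin{equation}\label{eq:vk}
v_k\le32C_\beta^2\,\mu_k^{1-\theta}\Lambda^\theta .
\end{equation}
Next, for $S\sim\Bin(m,p_t)$,
\[
(k+1)\pi_{t,k+1}\le\EE\big[S\,\mathbf 1\{S\ge k+1\}\big]=mp_t\,\PP\big(\Bin(m-1,p_t)\ge k\big)\le mp_t\pi_{t,k}.
\]
Summing over $t$ gives $\mu_{k+1}\le mv_k/(k+1)$.

We may assume $2\ell\le m$, since otherwise $I_{2\ell}(h,h^*)$ is empty. Put $F\doteq32C_\beta^2m/\ell$, so that $F\ge1$. By \eqref{eq:vk},
\[
\mu_{k+1}/\Lambda\le F\,(\mu_k/\Lambda)^{1-\theta}\qquad(\ell\le k<2\ell).
\]
Iterating from $\mu_\ell/\Lambda\le N$ yields $\mu_{2\ell}\le\Lambda F^{1/\theta}N^{(1-\theta)^\ell}$. Finally, $|I_{2\ell}(h,h^*)|\le2\mu_{2\ell}+2\Lambda$.
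\end{proof}

\begin{proposition}[Fixed accuracy]\label{prop:fixed}
Let $0<\beta<1$ and fix $\epsilon\in(0,1)$. There are constants $c_1,c_2>0$ such that, for $n\ge n_0$, we have $\Risk\le\epsilon$ whenever
\[
\log(nN)\,N^{\exp(-2c_1n)}\le c_2\,nK .
\]
\end{proposition}

\begin{proof}
Put $\epsilon'\doteq\epsilon/C_\rho$, $m\doteq\lfloor n/2\rfloor-1$ and $\ell\doteq\lfloor m\epsilon'/4\rfloor$. Run the sieve on the first half of each dataset. For a suitable $c_1$, the bound of Proposition \ref{prop:sieve} is at most $L\doteq C\log(nN)N^{\exp(-2c_1n)}$.

Let $\mathcal I$ consist of all nonempty subsets of those sets $I_{2\ell}(h,h')$ that have at most $L$ elements. Then $|\mathcal I|\le2^L(mN+1)^{2d}\le e^{CL}$. For $I\in\mathcal I$, let $S_I$ pool the second halves of the datasets in $I$. The learner returns any
\[
\hat h\in V\cap\bigcap_{I\in\mathcal I}\Hc\big(S_I,\,0.01/|\mathcal I|\big).
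\]
The second halves are independent of $\mathcal I$. So with probability at least $0.98$, the conclusion of Proposition \ref{prop:sieve} holds, and that of Lemma \ref{lem:conf} holds for every $I\in\mathcal I$. In particular the intersection contains $h^*$.

Call a good task $t$ \emph{typical} if $D_t(h,h^*)/m\ge P_t(h\ne h^*)-\epsilon'/2$ for all $h\in\Hc$. For $n\ge n_0$, uniform convergence shows that each good task is typical with probability at least $0.99$. By Markov's inequality, the set $I^\circ$ of typical tasks has at least $K/2$ elements with probability at least $0.98$.

Suppose all these events occur and $\E_\D(\hat h)>\epsilon$. Every good task then has $P_t(\hat h\ne h^*)\ge\E_t(\hat h)>\epsilon'$. Hence $I^\circ\subset I_{2\ell}(\hat h,h^*)$. The latter set has at most $L$ elements because $\hat h\in V$, and so $I^\circ\in\mathcal I$. Lemma \ref{lem:conf} for $S_{I^\circ}$ gives $\epsilon'<C(L/(nK))^{1/(2-\beta)}$. This is impossible if $c_2$ is small enough.
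\end{proof}

\subsection{Halving Under a Finite Star Number}

When $\s<\infty$, polynomially many tasks can be handled simultaneously at the single-task rate.

\begin{proposition}[Halving]\label{prop:halving}
Let $0<\beta<1$ and $\s<\infty$, and fix $a>0$. From at most $n^a$ tasks with $n\ge n_0$ points each, one can compute a set $U\subset\Hc$ with the following property. With probability at least $0.98$, it contains $h^*$, and $\E_t(h)\le Cn^{-1/(2-\beta)}$ for every $h\in U$ and every task $t$.
\end{proposition}

\begin{proof}
We run rounds $j=J,J-1,\dots,0$, where $J\doteq\lceil a\log_2n\rceil$. Initially all tasks are \emph{active}. We will show that at most $2^j$ tasks are active at the start of round $j$. Put
\[
m_j\doteq\Big\lfloor\frac n{6(j+1)^2}\Big\rfloor,\qquad x_j\doteq2j+6 .
\]
Round $j$ uses three fresh batches of $m_j$ points from each active task, which is possible since $3\sum_jm_j\le n$. For $n\ge n_0$, we have $x_j\le m_j$ and $x_j/m_j\le C(j+1)^3/n$. Each probability below is conditional on the batches used earlier.

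\emph{Step 1: pool the active tasks.} Put $T\doteq2^jm_j$ and $e_0\doteq T(x_j/T)^{1/(2-\beta)}$. Then $e_0\ge x_j$ and $(T/e_0)^{1-\beta}=e_0/x_j$. Pool the first batches, which contain at most $T$ points, and use the notation of Lemma \ref{lem:offset}. By (A3), H\"older's inequality, and $y^\beta\le1+y$,
\begin{equation}\label{eq:lin}
v(h)\le C_\beta T^{1-\beta}e(h)^\beta\le C_\beta\frac{e_0}{x_j}\big(e(h)+e_0\big).
\end{equation}
Apply Lemma \ref{lem:offset} with $x=x_j$ and $\lambda=x_j/(2C_\beta e_0)$. It gives $|\hat e(h)-e(h)|\le e(h)/2+C_1e_0$ for all $h$, where $C_1\doteq\frac12+2C_0C_\beta\s^2$.

Let $U_j$ be the set of classifiers whose number of mistakes is within $C_1e_0$ of the minimum. Since $\hat e(h)\ge-C_1e_0$ for all $h$, we have $h^*\in U_j$. Every $h\in U_j$ has $\hat e(h)\le C_1e_0$, and hence $e(h)\le4C_1e_0$. By \eqref{eq:lin}, it also has $v(h)\le Ce_0^2/x_j=CT(x_j/T)^\theta$.

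Put $q_t\doteq P_t(\DIS(U_j))$. Lemma \ref{lem:cover}, applied to the average of the active marginals, gives a constant $C_2$ such that
\begin{equation}\label{eq:sumq}
\sum_{t\text{ active}}q_t\le2^j\tau_j,\qquad\text{where}\quad\tau_j\doteq C_2\Big(\frac{x_j}{2^jm_j}\Big)^\theta+\frac{x_j}{m_j}.
\end{equation}

\emph{Step 2: retire the tasks with little disagreement.} Let $\hat q_t$ be the fraction of the second batch of task $t$ that falls in $\DIS(U_j)$. By Chernoff bounds, with probability at least $1-2e^{-x_j}$,
\[
\hat q_t\le2q_t+2x_j/m_j\qquad\text{and}\qquad q_t\le2\hat q_t+2x_j/m_j .
\]
Retire task $t$ if $\hat q_t\le6\tau_j$. A retired task has $q_t\le14\tau_j$. A task that stays active has $q_t>2\tau_j$, so by \eqref{eq:sumq} at most $2^{j-1}$ tasks stay active. In particular, none is active after round $0$.

\emph{Step 3: learn each retired task.} Let $t$ be retired in this round. Every $h\in U_j$ has $P_t(h\ne h^*)\le14\tau_j$. Apply Lemma \ref{lem:offset} to the third batch of $t$, with $x=x_j$ and $\lambda=\sqrt{x_j/(m_j\tau_j)}\le1$. It gives
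\[
\big|\hat e(h)/m_j-\E_t(h)\big|\le\eta_j\doteq(14+C_0\s^2)\sqrt{\tau_jx_j/m_j}\qquad\text{for all }h\in U_j .
\]
Let $U^{(t)}$ consist of the members of $U_j$ whose empirical risk on this batch is within $\eta_j$ of the minimum over $U_j$. Then $h^*\in U^{(t)}$, and $\E_t(h)\le2\eta_j$ for every $h\in U^{(t)}$.

\emph{Conclusion.} Return $U\doteq\bigcap_tU^{(t)}$. The total probability of failure is at most $\sum_{j\ge0}(1+3\cdot2^j)e^{-2j-6}<0.02$. Since $(1+\theta)/2=1/(2-\beta)$,
\[
\eta_j\le C(j+1)^3\Big(2^{-j\theta/2}\,n^{-1/(2-\beta)}+\frac1n\Big)\le Cn^{-1/(2-\beta)} .
\]
The last inequality uses $\theta>0$ for the first term, and $j\le C\log n$ with $\beta<1$ for the second.
\end{proof}

Two passes of the sieve reduce doubly exponentially many tasks to polynomially many. This leads to our main upper bound.

\begin{proposition}\label{prop:loglog}
Let $0<\beta<1$ and $\s<\infty$. For all $N\ge K\ge1$, $n\ge1$ and $n_\D\ge0$,
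\[
\Risk\le C\Big(n^{-1/(2-\beta)}+\frac{\log\log N}n\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $n\ge n_0$ and $\log\log N\le n$, since $\Risk\le1$. Cut each dataset into three parts of size $m+1\doteq\lfloor n/3\rfloor$. Put $\ell\doteq\lceil\theta^{-1}\log\log N\rceil$, so that $N^{(1-\theta)^\ell}\le e$. For the analysis, fix a good task $t_0$.

A \emph{pass} takes a set $I$ of tasks and a fresh part of their data. It runs the sieve to obtain a set $V$. It then keeps the set $I'\subset I$ of tasks that have at least $2\s\ell$ of their first $m$ points in $\DIS(V)$. With probability at least $0.98$, the following two statements hold.
\begin{enumerate}
\item[(a)] \emph{We have $h^*\in V$ and $|I'|\le Cn^{1/\theta}\log(n|I|)$.} Indeed, by Lemma \ref{lem:cover}, the sample points in $\DIS(V)$ are covered by at most $\s$ sets $\{h_i\ne h^*\}$ with $h_i\in V$. Hence $I'\subset\bigcup_iI_{2\ell}(h_i,h^*)$, and Proposition \ref{prop:sieve} bounds each set in this union.
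\item[(b)] \emph{If $t_0\in I\setminus I'$, then $\E_{t_0}(h)\le C\ell/n$ for all $h\in V$.} To see this, apply Lemma \ref{lem:offset} to the first $m$ points of task $t_0$, relabeled by $h^*$, with $\lambda=1/2$ and $x=5$. It gives $mP_{t_0}(h\ne h^*)\le2D_{t_0}(h,h^*)+C$ for all $h$. For $h\in V$ we have $D_{t_0}(h,h^*)<2\s\ell$.
\end{enumerate}

Run one pass on $[N]$ to obtain $(V,I')$, and a second pass on $I'$ to obtain $(V',I'')$. By (a) and $\log N\le e^n$, we have $\log(n|I'|)\le Cn$. By (a) again, $|I''|\le Cn^{1+1/\theta}$. Apply Proposition \ref{prop:halving}, with $a=2+1/\theta$, to the third parts of the tasks in $I''$, and call the result $U$. A stage that receives no tasks returns $\Hc$.

The learner returns any $\hat h\in V\cap V'\cap U$. With probability at least $0.94$, all three stages succeed, and this intersection contains $h^*$. Either $t_0$ is dropped in one of the passes and (b) applies, or $t_0\in I''$ and Proposition \ref{prop:halving} applies. In both cases $\E_\D(\hat h)\le C_\rho\,\E_{t_0}(\hat h)\le C(\ell/n+n^{-1/(2-\beta)})$.
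\end{proof}

\section{Proofs of the Main Theorems}\label{sec:main}

We first record two known consequences of Lemma \ref{lem:conf} \cite{HK22,HX26}. Let $Z_t$ be the dataset of source $t$. Picking from $\bigcap_t\Hc(Z_t,1/(4N))$ gives, for every $\beta$,
\begin{equation}\label{eq:each}
\Risk\le C\big(\log(nN)/n\big)^{1/(2-\beta)}.
\end{equation}
Pooling all the sources and using $\E_{\bar P}\ge K\E_\D/(C_\rho N)$ gives, for $\beta=1$,
\begin{equation}\label{eq:pool}
\Risk\le C\log(nN)/(nK).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scope}]
(i) If $\beta<1$, use Proposition \ref{prop:cascade} with $k=n$ and $\epsilon=\frac1{20}(1\wedge n_\D^{-1/(2-\beta)})$. If $\beta=1$ and $\s=\infty$, use Proposition \ref{prop:star} with $r=\frac1{10}(1\wedge n_\D^{-1})$. It applies once $\lfloor N/K\rfloor\ge M_0\vee e^{2nK}$.

(ii) The lower bound is \eqref{eq:base}. For the upper bound, let $\hat h$ minimize the number of mistakes on all source and target points, so that $\hat e(\hat h)\le0$. By (A3), $v(h)\le C_\beta e(h)$ for all $h$. Lemma \ref{lem:offset}, with $\lambda=1/(2C_\beta)$ and $x=2$, then gives $e(\hat h)\le8C_0C_\beta\s^2$ with probability more than $3/4$. By (A2), $e(\hat h)\ge(nK+n_\D)\,\E_\D(\hat h)/C_\rho$.
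\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
We require $8\epsilon\le1$ and $n_\D(2\epsilon)^{2-\beta}\le1/20$. If $\beta>0$, we also require $n_\D(8\epsilon)^\beta\le1/10$.

\emph{Upper bounds on $N^*$.} If $\beta=0$, Proposition \ref{prop:agnostic} at accuracy $2\epsilon$ gives $\ln N^*\le C(n+\ln K)$. If $\beta<1$, Proposition \ref{prop:cascade} at accuracy $2\epsilon$, with $k=n$, gives $\ln N^*\le1+B^n\ln A\le e^{Cn}\ln K$. If $\beta>0$ and $\s=\infty$, Proposition \ref{prop:star} with $r=8\epsilon$ gives $\ln N^*\le CnK$.

\emph{Lower bounds on $N^*$.} Suppose $\Risk(N,K,n,n_\D)>\epsilon$, where $N\geq K$ and $n\ge n_0$. If $\beta=0$, then \eqref{eq:each} gives $\ln N\ge cn$, and also $\ln N\ge\ln K$. If $\beta=1$, then \eqref{eq:pool} gives $\ln N\ge cnK$. If $\beta=1$ and $\s<\infty$, then Theorem \ref{thm:scope}(ii) shows that no such $N$ exists.

Now let $0<\beta<1$. If $\ln N\ge e^{c_1n}\ln K$, there is nothing to prove, so assume the contrary. Proposition \ref{prop:fixed} then gives
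\begin{equation}\label{eq:dich}
c_2\,nK<\ln(nN)\,N^{\exp(-2c_1n)}\le\ln(nN)\,K^{\exp(-c_1n)} .
\end{equation}
Suppose $\ln K>e^{c_1n}$. Then $\ln N\le\ln^2K$, so the right side of \eqref{eq:dich} is at most $(\ln n+\ln^2K)\sqrt K\le(\ln n+3)K$. This is impossible for $n\ge n_0$. Hence $\ln K\le e^{c_1n}$, and \eqref{eq:dich} gives $c_2nK\le e\ln(nN)$. It follows that $\ln N\ge cnK$, which proves the entry for $\s=\infty$.

If $\s<\infty$, Proposition \ref{prop:loglog} gives in addition $\ln N\ge e^{cn}$. The bound just proved gives $\ln N\ge K$ for $n\geq n_0$. Taking the geometric mean, $\ln N\ge e^{cn/2}\sqrt K\ge e^{cn/2}\ln K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The third case is Theorem \ref{thm:scope}(ii). The upper bounds in the first two cases are \eqref{eq:each} and Proposition \ref{prop:loglog}. For the lower bounds, \eqref{eq:base} gives $\Risk\ge cn^{-1/(2-\beta)}$, since $K$ is fixed. This suffices when $N$ is bounded by a constant, so let $N$ be large.

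If $\beta=0$, use Proposition \ref{prop:agnostic} with $\epsilon^2=1\wedge\ln N/(2n)$. If $\s=\infty$, use Proposition \ref{prop:star} with $r^{2-\beta}=1\wedge\ln\lfloor N/K\rfloor/(2nK)$.

In the middle case, use Proposition \ref{prop:cascade} with
\[
k=n\wedge\Big\lfloor\frac{\ln\ln N}{2\ln B}\Big\rfloor,\qquad\epsilon=\frac k{1000\,Kn}.
\]
Markov's inequality gives $K\cdot\PP(\Bin(n,\epsilon)>k)\le10^{-3}$. For large $N$ we have $k\ge1$ and $B^k\ln A\le\sqrt{\ln N}\,\ln A\le\ln N$. Hence $\Risk\ge c\,(1\wedge(\log\log N)/n)$.
\end{proof}

\begin{thebibliography}{BHPQ17}

\bibitem[BHPQ17]{BHPQ17}
A.~Blum, N.~Haghtalab, A.~D. Procaccia, and M.~Qiao.
Collaborative PAC learning.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

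\bibitem[CM26]{CM26}
A.~Chakraborty and S.~Maity.
The statistical cost of adaptation in multi-source transfer learning.
arXiv:2605.09471, 2026.

\bibitem[GK06]{GK06}
E.~Gin\'e and V.~Koltchinskii.
Concentration inequalities and asymptotic results for ratio type empirical processes.
\emph{The Annals of Probability}, 34(3):1143--1216, 2006.

\bibitem[HK22]{HK22}
S.~Hanneke and S.~Kpotufe.
A no-free-lunch theorem for multitask learning.
\emph{The Annals of Statistics}, 50(6):3119--3143, 2022. arXiv:2006.15785.

\bibitem[HSJ26]{HSJ26}
R.~Hanashiro, A.~Shetty, and P.~Jaillet.
Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise.
arXiv:2602.21039, 2026.

\bibitem[HX26]{HX26}
S.~Hanneke and M.~Xu.
When more data doesn't help: Limits of adaptation in multitask learning.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2601.20774.

\bibitem[HY15]{HY15}
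S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[KR05]{KR05}
T.~Klein and E.~Rio.
Concentration around the mean for maxima of empirical processes.
\emph{The Annals of Probability}, 33(3):1060--1077, 2005.

\bibitem[ZH18]{ZH18}
N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: Beyond local Rademacher complexities.
\emph{Theoretical Computer Science}, 742:27--49, 2018. arXiv:1606.00922.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:sqrt} and \ref{lem:offset}}\label{app:conc}

\begin{proof}[Proof of Lemma \ref{lem:sqrt}]
This is the relative deviation argument of Vapnik and Chervonenkis. Let $Z_t'$ be independent copies of the $Z_t$, with counts $T_F'$. If $\EE T_F>0$, then
\[
\EE\big(\sqrt{T_F'}-\sqrt{\EE T_F}\big)^2\le\mathrm{Var}(T_F')/\EE T_F\le1.
\]
So for each $F$, we have $|\sqrt{T_F'}-\sqrt{\EE T_F}|\le2$ with probability at least $3/4$. This is also true if $\EE T_F=0$. The probability that the lemma fails is therefore at most $4/3$ times the probability that $|\sqrt{T_F}-\sqrt{T_F'}|>u$ for some $F$.

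The latter inequality implies $|T_F-T_F'|>u\sqrt{T_F+T_F'}$. Swapping each pair $(Z_t,Z_t')$ independently at random preserves the joint law and the sum $T_F+T_F'$. Conditionally on the unordered pairs, Hoeffding's inequality bounds the probability of this event by $2e^{-u^2/2}$ for each of the at most $G$ traces.
\end{proof}

For Lemma \ref{lem:offset} we use two standard facts. In this appendix, $C$ and $C'$ are universal constants.
\begin{itemize}
\item For $T$ fixed labeled points and independent uniform signs $\varepsilon_i$, we have
\[
\EE\sup_{h\in\Hc}\Big|\sum_i\varepsilon_i\mathbf 1\{h(x_i)\ne y_i\}\Big|\le C\sqrt{dT};
\]
see \cite[Chapter 13]{BLM13}.
\item Let $W_i$ be independent, and let $f$ range over a class of functions with $|f|\le1$ and $\sum_i\EE f(W_i)^2\le w$. Put $\Phi\doteq\sup_f|\sum_i(f(W_i)-\EE f(W_i))|$. For $y>0$, we have $\Phi\le C(\EE\Phi+\sqrt{wy}+y)$ with probability at least $1-e^{-y}$ \cite{KR05}.
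\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
Put $u\doteq C_0\s^2x/\lambda^2$. For $k\ge0$, let
\[
V_k\doteq\{h\in\Hc:v(h)\le2^ku\},\qquad\Phi_k\doteq\sup_{h\in V_k}|\hat e(h)-e(h)|.
\]
Only points in $\DIS(V_k)$ contribute to $\hat e(h)$ for $h\in V_k$. By Lemma \ref{lem:cover}, applied to the average marginal, the expected number of such points is at most $\s2^ku$. Symmetrization, the first fact, Jensen's inequality and $d\le\s$ give $\EE\Phi_k\le C\s\sqrt{2^ku}$.

Apply the second fact with $w=2^ku$ and $y=2^{k+1}x$. The failure probabilities sum over $k$ to at most $e^{-x}$. Outside these events, for every $k$,
\[
\Phi_k\le C'2^k\big(\s\sqrt{ux}+x\big)\le C'2^k\lambda u\big(C_0^{-1/2}+C_0^{-1}\big)\le\lambda\,2^{k-1}u,
\]
provided $C_0$ is large enough. Given $h$, take the least $k$ with $h\in V_k$. If $k=0$, then $|\hat e(h)-e(h)|\le\lambda u=C_0\s^2x/\lambda$. If $k\ge1$, then $v(h)>2^{k-1}u$, and so $|\hat e(h)-e(h)|\le\lambda v(h)$.
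\end{proof}

\end{document}
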